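# Sharp Dependence on the Support in Adaptive Log-Concave Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the log-concave MLE in $\mathbb R^d$, $d\ge4$, when the true density has a fixed number of log-affine pieces and is supported on a polytope with $m$ facets. We determine its worst-case risk in terms of $m$ and the sample size $n$, up to a factor $m^{\varepsilon}$ and powers of $\log n$. For $n$ large relative to $m$, the risk is $m^{\gamma_d}n^{-4/d}$, where $\gamma_d=\frac{2(d+2)}{d(d-1)}$ for $d\ge7$, while $\gamma_4=2$, $\gamma_5=1$ and $\gamma_6=2/3$. For $d\ge7$, a worst support approximates a ball. For $d\le6$, it is modeled on a product of two balls, and an intermediate rate also appears. The main tool is a new bound, with a sharp exponent, on the volume missed by the floating body of a polytope with $m$ facets.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a log-concave density $f_0$ on $\mathbb R^d$, with law $\mathbb P_0$ and empirical measure $\mathbb P_n$. The log-concave MLE $\widehat f_n$ maximizes $\int\log f\,d\mathbb P_n$ over all log-concave densities. We use the two losses

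$$h^2(\widehat f_n,f_0):=\frac12\int\Big(\sqrt{\widehat f_n}-\sqrt{f_0}\Big)^2\ \le\ d_X^2(\widehat f_n,f_0):=\int\log\frac{\widehat f_n}{f_0}\,d\mathbb P_n .$$

For $d\ge4$, both the minimax risk in $h^2$ and the worst-case risk of $\widehat f_n$ are $n^{-2/(d+1)}$ up to logarithms (Kim and Samworth, 2016; Kur et al., 2019).

Faster rates hold on the class $\mathcal G(k,\mathcal P)$ of densities supported on a polytope $\mathcal P$ whose negative logarithm there is a maximum of $k$ affine functions. This was shown by Kim et al. (2018) for $d=1$ and by Feng et al. (2021) for $d\in\{2,3\}$. For $d\ge4$, Kur and Guntuboyina (2025) obtained the rate $n^{-4/d}$ and showed that this power of $n$ cannot be improved.

Adaptation must deteriorate as $\mathcal P$ becomes more complex, because polytopes approximate all convex bodies. The bound of Kur and Guntuboyina carries the factor $\mathcal F(\mathcal P)^{8/d}$, where $\mathcal F(\mathcal P)$ is the number of flags. A polytope with $m$ facets can have order $m^{\lfloor d/2\rfloor}$ flags, so for even $d$ this factor can be $m^4$. We ask for the true dependence on $m$.

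**Our contributions:** For fixed $d\ge4$ and $k$, up to $m^\varepsilon$ and powers of $\log n$, the worst-case risk in either loss is the following quantity.

| $d$ | $R_d(m,n)$ |
|---|---|
| $4$ | $\min\{n^{-2/5},\ m^{8/13}n^{-10/13},\ m^2n^{-1}\}$ |
| $5$ | $\min\{n^{-1/3},\ m^{4/7}n^{-5/7},\ m\,n^{-4/5}\}$ |
| $6$ | $\min\{n^{-2/7},\ m^{6/13}n^{-8/13},\ m^{2/3}n^{-2/3}\}$ |
| $\ge7$ | $\min\{n^{-2/(d+1)},\ m^{\frac{2(d+2)}{d(d-1)}}n^{-4/d}\}$ |

In particular, the exponent of $m$ tends to zero as $d$ grows. Moreover, the MLE beats the minimax rate by a power of $n$ whenever $m\le n^{\theta}$ with $\theta<\frac{d-1}{d+1}$, although such a support can have far more than $n$ vertices. This threshold is sharp.

**Organization of this paper:** The theorems are stated in §2. Related work is discussed in §3, and open problems in §4. The proofs occupy §§5–7, and one routine estimate is deferred to the appendix.

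## 2 Main Results

Put $a=\lfloor d/2\rfloor-1$, $b=\lceil d/2\rceil-1$ and $\sigma=2/a+2/b$. Define

$$\beta_1(p)=\frac{(d+1)p-2}{d-1},\qquad \beta_2(p)=(2+\sigma)p-\sigma,\qquad \beta=\max\{0,\beta_1,\beta_2\},$$

$$R_d(m,n):=\min_{0\le p\le 4/d}m^{\beta(p)}n^{-p}.$$

The function $\beta$ changes slope at $2/(d+1)$ and at the point $p_1$ given by $\frac{p_1}{1-p_1}=\sigma-\frac2{d-1}$. For $d=4,5,6$ we have $p_1=\frac{10}{13},\frac57,\frac8{13}$, which is less than $4/d$. For $d\ge7$ we have $p_1\ge4/d$. This gives the table.

**Theorem 1.** *Let $d\ge4$, $\varepsilon>0$ and $n\ge C(d)$. If $\mathcal P$ has at most $m$ facets and $f_0\in\mathcal G(k,\mathcal P)$, then*

$$\mathbb E\,d_X^2(\widehat f_n,f_0)\le C(d,\varepsilon)\,(m+k)^{\varepsilon}\log(n)^{d+5}\,R_d(m+k,n/k).$$

No lower bound on $f_0$ is assumed. The next result shows that the bound is sharp for fixed $k$. We make no sharpness claim for growing $k$.

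**Theorem 2.** *Let $d\ge4$ and $m,n\ge d+1$. There is a polytope with at most $m$ facets whose uniform density $f_0$ satisfies*

$$\mathbb E\,h^2(\widehat f_n,f_0)\ge c(d)\,R_d(m,n).$$

Theorem 1 rests on a geometric inequality. Write $|\cdot|$ for volume. For an interior point $x$ of a convex body $K$, define the centered Macbeath region and its relative volume by

$$M_K(x):=\{h:\ x\pm h\in K\},\qquad u_K(x):=|M_K(x)|/|K|.$$

**Theorem 3.** *Suppose that $d\in\{4,5\}$ and $0<p<1$, or that $d\ge6$ and $0<p\le\frac6{d+3}$. For every $\varepsilon>0$ and every polytope $\mathcal P\subset\mathbb R^d$ of volume one with at most $m$ facets,*

$$\int_{\mathcal P}u_{\mathcal P}(x)^{-p}\,dx\le C(d,p,\varepsilon)\,m^{\beta(p)+\varepsilon}.$$

*The exponent $\beta(p)$ cannot be lowered.*

Theorem 1 needs all $p\le4/d$. These values are covered except for $p=1$ when $d=4$, which follows from a triangulation (see §5.1).

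## 3 Discussion

A *cap* of $K$ is its intersection with a halfspace. When $|K|=1$, the union of the caps of volume at most $s$ is called the wet part, and its complement is the floating body. The wet part is contained in $\{u_K\le2s\}$.

Bárány and Larman (1988) proved that the wet part has volume $O_d(s^{2/(d+1)})$. They also proved that its volume at $s=1/n$ is comparable to the expected volume missed by the convex hull of $n$ uniform points. For a fixed polytope and $n\to\infty$, the latter is governed by the flag number (Bárány and Buchta, 1993).

Theorem 3 addresses the range between these two results. Since $\sigma\le\frac4{d-3}+\frac4{d-1}$, the value $p_1$ is always admissible. Together with the construction in §6, it shows that for $C(d)\le n\le m^{2+\sigma}$, the largest expected missed volume among polytopes with $m$ facets is

$$\min\{n^{-2/(d+1)},\ m^{\beta(p_1)}n^{-p_1}\},$$

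up to a factor $C(d,\varepsilon)m^\varepsilon$.

Entropy bounds for convex functions on polytopes are commonly obtained by triangulation (Gao and Wellner, 2017; Kur et al., 2020). A bound of the form $(T/n)^{4/d}$ for $T$ simplices would give $m^2n^{-4/d}$ in even dimensions, which is still too large for $d\ge6$. Wang (2026) and Cheng and Zhang (2026) have recently sharpened the dependence on $n$ in convex regression, for a fixed domain.

Several ideas in our proofs come from earlier work.

- Packing by Macbeath regions goes back to Ewald et al. (1970). Lemma 4 adapts the argument of Dudley (1974), and is close to the counts of Arya et al. (2022).
- The iteration in §7 is in the spirit of the broad–narrow method of Bourgain and Guth (2011) and the local entropy averages of Hochman and Shmerkin (2012).
- Lemma 2 combines the empty-cap perturbation of Kur and Guntuboyina (2025, Lemma 12) with the convex-order property of the MLE (Dümbgen et al., 2011).

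## 4 Future Work and Open Problems

The constant in Theorem 3 comes from a compactness argument. We do not know whether $m^\varepsilon$ can be replaced by a power of $\log m$.

For $d\ge6$ and $p$ close to one, products of three or more balls beat the examples used here. We expect that no other examples are needed.

**Conjecture 1.** *For every $d\ge4$ and $0<p<1$, the optimal exponent in Theorem 3 is the maximum of $\sum_j\big(p-2(1-p)/a_j\big)$ over finite, possibly empty, lists of positive integers with $\sum_j(a_j+1)\le d$.*

## 5 Proof of Theorem 1

**Notations:** Unless indicated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d$. A body is in *John position* if $B_2\subset K\subset dB_2$, where $B_2$ is the unit ball.

On the interior of $K$ we use the metric

$$\varrho_K(x,y):=\sup_\ell\big|\log(\ell(x)/\ell(y))\big|,$$

where $\ell$ ranges over the nonzero affine functions that are nonnegative on $K$. Since $M_K(x)=\{h:|\nabla\ell\cdot h|\le\ell(x)\text{ for all such }\ell\}$,

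$$x+(1-e^{-r})M_K(x)\ \subset\ \{y:\varrho_K(x,y)\le r\}\ \subset\ x+(e^r-1)M_K(x), \tag{1}$$

and $M_K(y)\subset e^{r}M_K(x)$ whenever $\varrho_K(x,y)\le r$. Comparing volumes gives the *packing property*: an $r$-separated set has at most $C(d,r,r')$ points in any ball of radius $r'$.

### 5.1 Step I: Decomposing the support

We first record a crude bound. A polytope with $m$ facets can be triangulated into $O_d(m^{\lfloor d/2\rfloor})$ simplices (Clarkson, 1988). In a simplex $S$, the function $u_S$ is at least a constant times the product of the barycentric coordinates, so $u_S^{-q}$ is integrable for $q<1$. For $|\mathcal P|=1$, summing over the simplices and applying Hölder's inequality gives

$$\int_{\mathcal P}u_{\mathcal P}^{-q}\ \lesssim\ (1-q)^{-d}\sum_S|S|^{1-q}\ \lesssim\ (1-q)^{-d}\,m^{q\lfloor d/2\rfloor},\qquad 0<q<1. \tag{2}$$

By affine invariance, assume that $f_0$ is isotropic. Then $f_0(x)\le Ce^{-c\|x\|}$ (Kim and Samworth, 2016), and hence

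$$\mathbb P_0(f_0<t)\le \sqrt t\int\sqrt{f_0}\le C\sqrt t. \tag{3}$$

Let $U=\{f_0\ge n^{-6}\}$. Cut $U$ along the affine pieces, and cut each piece into parallel slabs. We obtain $O_d(k\log n)$ polytopes $K$ with at most $m+k+1$ facets each. On each of them, $\log f_0$ is affine and varies by at most one. Put $\pi_K=\mathbb P_0(K)$ and

$$\Psi(N):=\sum_K\int_K\min\{1,(N\pi_Ku_K)^{-4/d}\}\,d\mathbb P_0 .$$

For $0<p\le4/d$ with $p<1$, Theorem 3 and Hölder's inequality give

$$\Psi(N)\le C(d,p,\varepsilon)(m+k)^{\beta(p)+\varepsilon}(k\log n/N)^{p}.$$

Also $\Psi\le1$. If $d=4$ and $1\le N\le n$, then (2) with $q=1-1/\log n$ gives $\Psi(N)\lesssim \log(n)^5(m+k)^2k/N$.

The minimum defining $R_d$ is attained at one of $0$, $2/(d+1)$, $p_1$ and $4/d$. Therefore, with $\bar R:=C(d,\varepsilon)(m+k)^\varepsilon R_d(m+k,n/k)$,

$$\Psi(n)\lesssim\log(n)^5\,\bar R. \tag{4}$$

In each $K$, choose a maximal $\frac1{10}$-separated set for $\varrho_K$. To each of its points $x$, attach

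$$B=x+\tfrac18M_K(x),\qquad B^*=x+\tfrac12M_K(x).$$

By (1), the regions $B$ cover the interior of $K$, the regions $B^*$ have bounded overlap, and $\pi_Ku_K\asymp\mathbb P_0(B)$ on $B^*$.

Call $B$ *large* if $n\mathbb P_0(B)\ge\Lambda:=C_0\log(n)^{d+3}$, where $C_0=C_0(d)$ is chosen below. There are $O_d(n)$ large regions, and

$$\sum_{B\text{ large}}\mathbb P_0(B)\,(n\mathbb P_0(B))^{-4/d}\lesssim\Psi(n). \tag{5}$$

Let $E_0$ be the union of the other regions. We claim that

$$\mathbb P_0(E_0)\lesssim \log(n)^{d+4}\,\bar R. \tag{6}$$

For every $p<1$ in the minimum defining $R_d$, this follows from $\mathbb P_0(E_0)\lesssim\Psi(n/\Lambda)$ and the bounds above.

It remains to treat the case where $d=4$ and the minimum is attained at $p=1$. In this case we use the smaller threshold $\Lambda:=C_0\log(n)^{3}$ instead. Then $\Psi(n/\Lambda)\lesssim\log(n)^8\bar R$, which is (6). The estimates below require only $\Lambda\ge C_0\log(n)^{\max\{3,(d+1)/2\}}$, which both choices satisfy.

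Up to a null set, partition $U\setminus E_0$ into Borel sets $E_B\subset B$, one for each large region.

### 5.2 Step II: A high probability event

For a large region $B$, let $D_B$ be the supremum of $|(\mathbb P_n-\mathbb P_0)(A\cap E_B)|$ over convex sets $A$.

Convex subsets of a convex body have $L_1$ bracketing entropy $O_d(\theta^{-(d-1)/2})$ at relative volume $\theta$ (Bronshtein, 1976). Apply Bernstein's inequality to the ends of the brackets, intersected with $E_B$. For $0<\theta<1$ this gives

$$\Pr\big(D_B>2\theta\,\mathbb P_0(B)\big)\le\exp\big(C\theta^{-(d-1)/2}-c\,\theta^2\Lambda\big).$$

Take $\theta=c_1/\log n$, where $c_1$ is chosen in Step III. For $C_0$ large, this probability is at most $n^{-3}$.

The next lemma is proved in the appendix.

**Lemma 1.** *Let $\Gamma=\max\widehat f_n$ and $T=-\int\log f_0\,d\mathbb P_n$. For $n,t\ge C(d)$,*

$$\Pr\big(\Gamma>\max\{t,e^{3T}\}\big)\le t^{-n/10}.$$

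Together with (3), these bounds give an event of probability $1-O_d(n^{-2})$ on which the following hold:

- all observations lie in $U$;
- $\log(\widehat f_n/f_0)\le C\log n$ on $U$;
- $D_B\le2c_1\mathbb P_0(B)/\log n$ for all large $B$.

Since $0\le d_X^2\le\log\Gamma+T$, Lemma 1 and (3) also show that $d_X^2$ has a bounded second moment. The complementary event therefore contributes $O_d(1/n)=O_d(\bar R)$ to the risk.

### 5.3 Step III: Bounding the log-likelihood

Work on the event of Step II. On $U$, set

$$g=\log(\widehat f_n/f_0),\qquad \bar g=\max\{g,-2\},\qquad \Delta=\int_U\Big(\sqrt{\widehat f_n}-\sqrt{f_0}\Big)^2 .$$

The inequality $\max\{\log t,-2\}\le t-1-(\sqrt t-1)^2$ yields

$$d_X^2(\widehat f_n,f_0)\le\int_U\bar g\,d(\mathbb P_n-\mathbb P_0)-\Delta+Cn^{-3}. \tag{7}$$

The set $E_0$ contributes at most $C\log(n)(\mathbb P_n+\mathbb P_0)(E_0)$ to the integral.

For a large region $B$, put

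$$\alpha_B^2=\mathbb P_0(B)^{-1}\int_{B^*}\Big(\sqrt{\widehat f_n}-\sqrt{f_0}\Big)^2 .$$

By bounded overlap, $c_2\sum_B\alpha_B^2\,\mathbb P_0(B)\le\Delta$ for some $c_2>0$. We distinguish two cases, using a small constant $c_0$.

*Case $\alpha_B\le c_0$.* Write $M=M_K(x)$. By Chebyshev's inequality, $|g|\le C\alpha_B$ on $B^*$ outside a set of volume less than $8^{-d}|M|/3$. So for each $y\in x+\frac14M$ there is $h\in\frac18M$ such that $y-h$, $y+h$ and $y+2h$ all avoid this set. Concavity of $g$ on $K$ gives

$$\tfrac12\big(g(y-h)+g(y+h)\big)\le g(y)\le2g(y+h)-g(y+2h).$$

Hence $|g|\le3C\alpha_B$ and $\bar g=g$ on $x+\frac14M$.

After an affine normalization of $M$, the concave functions bounded by one on $x+\frac14M$ are uniformly Lipschitz on $B$. Their sup-norm entropy on $B$ is therefore $O_d(\epsilon^{-d/2})$ (Bronshtein, 1976). By Dudley's bound, the supremum of their Rademacher sums over any $N$ points has $L_2$ norm $O_d(N^{1-2/d}\log(eN))$. Symmetrization now gives

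$$\Big|\int_{E_B}\bar g\,d(\mathbb P_n-\mathbb P_0)\Big|\le\alpha_BY_B\le c_2\alpha_B^2\,\mathbb P_0(B)+\frac{Y_B^2}{c_2\mathbb P_0(B)},$$

where $Y_B$ is a supremum over a fixed class and

$$\mathbb EY_B^2\lesssim\log(n)^2\,\mathbb P_0(B)^2(n\mathbb P_0(B))^{-4/d}.$$

*Case $\alpha_B>c_0$.* The superlevel sets of $\bar g$ in $K$ are convex. Integrating over the levels bounds the same integral by $C\log(n)D_B$. For $c_1$ small enough, this is at most $c_2\alpha_B^2\,\mathbb P_0(B)$.

In (7), the terms containing $\alpha_B^2$ are absorbed by $\Delta$. Taking expectations and using (4)–(6) gives

$$\mathbb E\,d_X^2\lesssim\big(\log(n)^{d+5}+\log(n)^7\big)\bar R,$$

which proves the theorem. ∎

## 6 Proof of Theorem 2

### 6.1 Step I: Disjoint caps force an error

**Lemma 2.** *Let $f_0$ be uniform on a convex body $K$. Suppose that $K$ has disjoint caps, each of probability at most $v$, with total probability $W$. Then*

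$$\mathbb E\,h^2(\widehat f_n,f_0)\gtrsim W\min\{1,(nv)^{-4/d}\}.$$

*Proof.* Write one of the caps as $A=K\cap\{\ell\ge0\}$, with $\max_K\ell=1$. Choose affine coordinates in which $d^{-1}B_2\subset A\subset B_2$. Let $r(x)$ be the distance from $x$ to the observations in $A$, truncated at one. The convex function

$$q(y)=\sup_{x\in A}\{2x\cdot y-\|x\|^2+r(x)^2\}$$

satisfies $\|y\|^2+r(y)^2\le q(y)\le2$ on $A$. It equals $\|y\|^2$ at the observations in $A$.

On $A$, define $\psi=(6\ell-3+\|y\|^2)_+$ and $\bar\psi=(6\ell-3+q)_+$. Both vanish where $\ell\le1/6$, so their extensions by zero are convex on $K$. Moreover, $0\le\psi\le\bar\psi\le5$.

We have $\bar\psi-\psi\ge r^2$ on $A\cap\{\ell\ge1/2\}$, a set of volume at least $2^{-d}|A|$. A ball of radius $t$ in these coordinates has probability $O_d(vt^d)$. Thus $\mathbb E\,r(y)^2\gtrsim\min\{1,(nv)^{-2/d}\}$.

Sum these functions over the caps, keeping the names $\psi$ and $\bar\psi$. Differentiating the likelihood along the densities proportional to $\widehat f_ne^{-t\bar\psi}$ at $t=0^+$ gives

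$$\int\bar\psi\widehat f_n\le\int\bar\psi\,d\mathbb P_n=\int\psi\,d\mathbb P_n .$$

Since $\psi$ is deterministic,

$$\mathbb E\int\bar\psi\,(f_0-\widehat f_n)\ge\mathbb E\int(\bar\psi-\psi)f_0\gtrsim W\min\{1,(nv)^{-2/d}\}.$$

Finally, $(f_0-\widehat f_n)_+\le2f_0^{1/2}\big|f_0^{1/2}-\widehat f_n^{\,1/2}\big|$. By Cauchy–Schwarz, the left side is at most $C\sqrt{W\,\mathbb Eh^2}$. ∎

### 6.2 Step II: Construction of the supports

**Lemma 3.** *For all real $L,S\ge1$, there is a polytope with $O_d(L^{d-1}S)$ facets and a family of disjoint caps whose individual and total relative volumes are*

$$v\asymp L^{-(d+1)}S^{-2-\sigma},\qquad W\asymp L^{-2}S^{-\sigma}.$$

*Proof.* Let $q=\lfloor S^{1/a}\rfloor$, and consider the polyhedral paraboloid

$$T_a=\big\{(y,t)\in\mathbb R^{a+1}:\ t\ge2g\cdot y-\|g\|^2\ \text{ for all }g\in\{0,\tfrac1q,\dots,1\}^a\big\}.$$

Over a grid cube with center $z$, it is described by the single inequality

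$$\xi_z:=4q^2(t-2z\cdot y+\|z\|^2)+a\ \ge\ 4q\|y-z\|_1 ,$$

which holds on all of $T_a$. The $q^a$ caps $\{\xi_z\le1\}$ are therefore disjoint, and each has volume of order $q^{-a-2}$.

Define $T_b$ and $\xi'_{z'}$ in the same way. The product $Q=T_a\times T_b\subset\mathbb R^d$ has $O_d(S)$ facets. It has order $S^2$ disjoint caps $\{\xi_z+\xi'_{z'}\le1\}$, each of volume of order $S^{-2-\sigma}$.

Write the two height coordinates as $t-s$ and $t+s$. Then $Q$ becomes the epigraph of a $C$-Lipschitz function $\phi$ on $\mathbb R^{d-1}$ with $\phi(0)=0$. Rescale the horizontal and vertical coordinates by constants, so that $\phi$ is $\frac12$-Lipschitz and all the caps lie in $\{\|y\|\le\frac14,\ |t|\le1\}$.

We may assume that $L$ is an integer. Put

$$\varphi(y)=\max_{z\in\{1,\dots,L\}^{d-1}}\{2z\cdot y-\|z\|^2+\phi(y-z)\}.$$

The term indexed by $z$ is maximal when $\|y-z\|\le\frac14$. Indeed, for $z'\ne z$,

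$$\|y-z'\|^2-\|y-z\|^2\ge\tfrac12\|z-z'\|\ge\phi(y-z')-\phi(y-z).$$

For a large constant $C$, take

$$\mathcal P=\{(y,t):\ y\in[0,L+1]^{d-1},\ \varphi(y)\le t\le CL^2\}.$$

Its volume is of order $L^{d+1}$. The epigraph of each of the $L^{d-1}$ terms is a volume-preserving affine image of $Q$ that contains $\mathcal P$. The selected caps of this image lie in $\mathcal P$, so they are caps of $\mathcal P$. ∎

### 6.3 Step III: Concluding the theorem

For bounded $m$, apply Lemma 2 to one fixed cap of a simplex. Otherwise, after dividing $m$ by a constant, we may use any $L,S\ge1$ with $L^{d-1}S\le m$. Observe that

$$Wv^{-p}\asymp(L^{d-1})^{\beta_1(p)}S^{\beta_2(p)}. \tag{8}$$

We choose $L$ and $S$ as follows.

- If $n\le m^{(d+1)/(d-1)}$, take $S=1$ and $L=n^{1/(d+1)}$. Lemma 2 gives the lower bound $n^{-2/(d+1)}$.
- If $n>m^{(d+1)/(d-1)}$ and $d\ge7$, take $S=1$ and $L^{d-1}=m$. The bound is $m^{\beta_1(4/d)}n^{-4/d}$.
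- If $m^{(d+1)/(d-1)}<n\le m^{2+\sigma}$ and $d\le6$, solve $L^{d-1}S=m$ and $L^{d+1}S^{2+\sigma}=n$. By (8) at $p_1$, the bound is $m^{\beta(p_1)}n^{-p_1}$.
- If $n>m^{2+\sigma}$ and $d\le6$, take $L=1$ and $S=m$. The bound is $m^{\beta_2(4/d)}n^{-4/d}$.

Each bound is at least $R_d(m,n)$. ∎

Since $u_{\mathcal P}\lesssim v$ on the caps and $u_{\mathcal P}\le1$ everywhere, (8) also proves that the exponent in Theorem 3 cannot be lowered.

## 7 Proof of Theorem 3

We localize a random point of $\{u_{\mathcal P}\le s\}$ in successively smaller convex bodies. At each step, the information revealed is offset either by a decrease in volume or by information about nearby facets. A facet can be named with $\log m$ units of information, which limits the total.

Until Step V, assume that $p\le p_*:=\min\{\frac6{d+3},\frac45\}$, and let constants depend on $p$. Set $\lambda=(1-p)/p$ and $\mu=\beta(p)/p$. Then

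$$\lambda\ge\frac{d-3}6,\qquad \mu=\max\Big\{0,\ 1-\frac{2\lambda}{d-1},\ 2-\lambda\sigma\Big\}\le1 . \tag{9}$$

The last inequality says that $\lambda\sigma\ge1$. This is immediate for $d\in\{4,5\}$, and follows from $\sigma\ge8/(d-2)$ for $d\ge6$.

### 7.1 Step I: Counting Macbeath regions

Let $K$ be a convex body in John position, and put $K_\delta=(1+\delta)K$. Let $\mathcal L$ be the set of affine functions $\ell\ge0$ on $K$ with $\ell(0)=1$. Such functions are at most $d+1$ on $K$.

For $r\ge1$, $j\ge0$ and $\gamma>0$, let $\Sigma(r,j,\gamma)$ be the set of $y\in K$ with the following two properties:

- some $r$ members of $\mathcal L$ vanish at $y$, and the matrix of their gradients has $r$ singular values that are at least $\gamma$;
- $y$ is the center of a $j$-dimensional ball of radius $\gamma$ contained in $K$.

For example, $\Sigma(1,0,1/d)=\partial K$.

**Lemma 4.** *In any dimension $d\ge1$, let $\mathcal N\subset\Sigma(r,j,\gamma)$ be $1$-separated for $\varrho_{K_\delta}$. For $\delta\le c(d,\gamma)$,*

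$$\#\mathcal N\le C(d,\gamma)\,\delta^{-(d-r-j)/2},\qquad\sum_{z\in\mathcal N}|M_{K_\delta}(z)|\le C(d,\gamma)\,\delta^r .$$

*Proof.* Write $M=M_{K_\delta}$. We use the universal barrier of Nesterov and Nemirovskii (1994, Chapter 2). It is a smooth convex function $\Phi$ on the interior of $K_\delta$ such that

$$\{h:\ h^\top\nabla^2\Phi(x)h\le1\}\subset M(x),\qquad\nabla\Phi(x)\cdot(y-x)\le C(d)\quad(y\in K_\delta).$$

By the second property, $\delta\|\nabla\Phi\|\le C$ on $K_{\delta/4}$. The map $x\mapsto x+\delta\nabla\Phi(x)$ is injective, so

$$\int_{K_{\delta/4}}\det(I+\delta\nabla^2\Phi)\le C.$$

The sets $z+\frac14M(z)$ lie in $K_{\delta/4}$ and are disjoint by (1). On such a set, $M(x)\subset\frac43M(z)$. Thus $\nabla^2\Phi(x)$ dominates a constant multiple of the quadratic form defining the John ellipsoid of $M(z)$. If $s_1(z),\dots,s_d(z)$ are the semi-axes of this ellipsoid, we obtain

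$$\sum_{z\in\mathcal N}\ \prod_{i=1}^d\Big(s_i(z)+\frac\delta{s_i(z)}\Big)\le C.$$

By the definition of $\Sigma$, there are $r$ semi-axes at most $C\delta/\gamma$ and $j$ others at least $c\gamma$. The corresponding factors are at least $c\gamma$, and every factor is at least $2\sqrt\delta$. This proves the first bound. The product is also at least $c(d,\gamma)\delta^{-r}|M(z)|$, which proves the second. ∎

We also need a count along a face $F$ of $K$ with $\dim F\ge1$. Let $o$ be the center of the John ellipsoid of $F$. The dilation of $F$ about $o$ by $1+\delta/(d+1)$ lies in $K_\delta$, so its metric dominates $\varrho_{K_\delta}$ on $F$. Apply Lemma 4 inside $F$, with $r=1$ and $j=0$, and then use the packing property. For any $1$-separated set $\mathcal N$, this gives

$$\#\{z\in\mathcal N:\ \varrho_{K_\delta}(z,\operatorname{relbd}F)\le1\}\le C\,\delta^{-(\dim F-1)/2}. \tag{10}$$

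### 7.2 Step II: An inequality for face dimensions

The next lemma is where the exponent $\beta_2$ enters.

**Lemma 5.** *Let $t=d-2$, and let $\mu_1,\mu_2\ge0$ have sum $\mu$. Suppose that integers $\alpha_1,\alpha_2$ satisfy $(1-\mu_l)\alpha_l>2\lambda$ for $l=1,2$. Put $c_l=\min\{\alpha_l,t\}$. Then*

$$\mu_1c_1+\mu_2c_2\ge t-4\lambda .$$

*Proof.* Let $x_l=2\lambda/(1-\mu_l)<\alpha_l$, and assume $x_1\le x_2$. If $x_2\ge t$, then $\mu_2c_2=t-2\lambda t/x_2\ge t-2\lambda$. We may therefore assume that $c_l>x_l$ for both $l$.

If $x_1>a$, both integers $c_l$ are at least $a+1\ge(d-1)/2$. By (9), the sum is at least $(d-1)/2-\lambda\ge t-4\lambda$.

If $x_1\le a$, we use

$$\frac1{x_1}+\frac1{x_2}=\frac{2-\mu}{2\lambda}\le\frac1a+\frac1b .$$

It implies $x_2-b\ge\frac{bx_2}{ax_1}(a-x_1)\ge a-x_1$, so $x_1+x_2\ge t$. The claim follows because $\mu_lc_l\ge\mu_lx_l=x_l-2\lambda$. ∎

### 7.3 Step III: One step of localization

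Let $X$ be a random point of a convex body $K$. A *refinement* consists of a finitely valued random label $Z$, open convex sets $O_z$ and numbers $V(z)\ge1$, such that

$$X\in O_Z\ \text{ almost surely},\qquad |O_z|\le e^{-V(z)}|K|.$$

The label may use additional randomness. We write $H$ for Shannon entropy and put $w=\mathbb EV(Z)-H(Z)$.

**Lemma 6.** *For $0<\epsilon<1$ and $A>0$, there are $\eta\in(0,1)$ and $Q<\infty$ with the following property. Let $K$ be a convex body, $X$ a random point of $K$, and $\emptyset\ne J\subset\{1,\dots,d\}$. For $i\in J$, let $\ell_i$ be a random nonzero affine function with $\ell_i\ge0$ on $K$ and $\ell_i(X)\le\eta\max_K\ell_i$. Then some refinement with at most $Q$ labels and $V\le Q$ satisfies*

$$(1-\mu)H(Z)+\mu H(Z\mid\ell_i)+A\le(\lambda+\epsilon)\,w\qquad\text{for every }i\in J. \tag{11}$$

*Proof.* We may assume that $K$ is in John position and $\ell_i\in\mathcal L$. In parts (a) and (b) we suppose that $\ell_i(X)=0$ for all $i$, and we prove (11) with strict inequality but without a bound on $Q$.

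**(a) A weighted version.** Fix weights $\nu_i\ge0$ with sum $\mu$. We show that

$$(1-\mu)H(Z)+\sum_{i\in J}\nu_iH(Z\mid\ell_i)-(\lambda+\epsilon)w \tag{12}$$

can be made arbitrarily negative.

Let $F_i=K\cap\{\ell_i=0\}$ and $G=\bigcap_iF_i$. These faces contain $X$. Let $N$ be the cone of affine functions that are nonnegative on $K$ and vanish on $G$.

Suppose that $\dim N\le2$. Then $N$ is generated by two members of $\mathcal L$, which coincide if $\dim N=1$. Order them lexicographically, and let $G_1,G_2$ be the faces that they expose. Both faces are determined by $G$, and every $F_i$ is one of $G_1$, $G_2$ and $G$. Set

$$J_1=\{i:\ F_i\in\{G_1,G\}\},\qquad J_2=J\setminus J_1,$$

$$\mu_l=\sum_{i\in J_l}\nu_i,\qquad\alpha_l=d-1-\dim G_l .$$

Choose a face $F\ni X$ and a pair $(r,j)$ by the following rules.

1. If $\dim N\ge3$, take $F=G$ and $(r,j)=(3,0)$.
2. If $\dim N\le2$ and $(1-\mu_l)\alpha_l\le2\lambda$ for some $l$, take the first such $l$, and set $F=G_l$ and $(r,j)=(1,\dim G_l)$.
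3. Otherwise, take $F=G$ and $(r,j)=(2,0)$.

When $\dim N=1$, rule 2 applies, by (9). So $\dim N=2$ under rule 3.

Let $Y$ be the centroid of $F$. It lies in $\Sigma(r,j,\gamma)$ for some $\gamma>0$. Fix $\gamma\le1/d$ so small that $Y\notin\Sigma(r,j,\gamma)$ has probability at most $\epsilon/d$. On this *exceptional* event, use $Y=X$ and $(r,j)=(1,0)$ instead.

The *type* of an outcome records whether it is exceptional, all the dimensions above, and all equalities among the faces above. The number of types depends only on $d$.

For each type, take a maximal $1$-separated subset $\mathcal N$ of $\Sigma(r,j,\gamma)$ for $\varrho_{K_\delta}$. Let $Z$ consist of the type and the point $z\in\mathcal N$ nearest to $Y$, with ties broken in a fixed order.

A nonnegative affine function on $F$ is at most $d+1$ times its value at the centroid. Hence $X$ lies in

$$O_z:=\operatorname{int}\big(z+3(d+1)M_{K_\delta}(z)\big).$$

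Set $V(z)=\log(|B_2|/|O_z|)$. By Lemma 4, $V\ge1$ when $\delta$ is small.

Write $\tau=\log(1/\delta)$, and let $O(1)$ denote terms that stay bounded as $\delta\to0$. Condition on the type. Lemma 4 and Jensen's inequality give

$$H(Z)\le\tfrac12(d-r-j)\tau+O(1),\qquad w\ge-\log\sum_ze^{-V(z)}\ge r\tau-O(1). \tag{13}$$

Let $\mathcal C$ denote the conditional version of (12), with $\lambda$ in place of $\lambda+\epsilon$. We bound it under each rule.

*Rule 1.* By (9), $\mathcal C\le(\frac{d-3}2-3\lambda)\tau+O(1)\le O(1)$.

*Rule 2.* For $i\in J_l$, the function $\ell_i$ determines $G_l$, and hence $Z$. Thus

$$\mathcal C\le\big(\tfrac12(1-\mu_l)\alpha_l-\lambda\big)\tau+O(1)\le O(1).$$

*Rule 3.* If $F_i=G$, then $\ell_i$ determines $Z$. Otherwise $Y$ lies in the relative boundary of $F_i$, and (10) applies. In either case, for $i\in J_l$,

$$H(Z\mid\ell_i)\le\tfrac12(\dim G_l-1)_+\,\tau+O(1)=\tfrac12(t-c_l)\tau+O(1),$$

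in the notation of Lemma 5. Since $\mu\le1$, that lemma gives

$$\mathcal C\le\tfrac12(t-\mu_1c_1-\mu_2c_2-4\lambda)\tau+O(1)\le O(1).$$

On exceptional types, $\mathcal C\le d\tau/2+O(1)$. Now average over the types, whose entropy is $O(1)$, and use $w\ge\tau-O(1)$. It follows that (12) is at most $-\epsilon\tau/2+O(1)$, which tends to $-\infty$.

**(b) All indices at once.** Put $A'=A+(2+\lambda)\log(d+1)$. To each refinement from (a), associate the vector with coordinates

$$(1-\mu)H(Z)+\mu H(Z\mid\ell_i)+A'-(\lambda+\epsilon)w,\qquad i\in J.$$

By (a), every probability vector on $J$ has negative inner product with one of these vectors. By separation, their convex hull meets the open negative orthant. By Carathéodory's theorem, a combination of at most $d+1$ of them does so.

Select one of the corresponding refinements by an independent random choice, and record the choice in the label. This adds at most $(2+\lambda)\log(d+1)$ to each coordinate. Hence (11) holds strictly.

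**(c) Compactness.** Suppose that the lemma fails. For every integer $s\ge2$ there is then a counterexample $(K^s,X^s,\ell^s)$ with $\eta=1/s$ and $Q=s$, normalized as above.

Along a subsequence, $J$ is constant, $K^s$ converges to a body $K$, and $(X^s,\ell^s)$ converges in law to some $(X,\ell)$. By Skorokhod's theorem we may take the convergence to be almost sure. The limit satisfies $X\in K$, $\ell_i\in\mathcal L$ and $\ell_i(X)=0$. Let $Z$ be its refinement from (b).

Fix a finite cover of $dB_2$ by open cubes of volume at most $|B_2|/e$. Set $Z^s=Z$ if $X^s\in O_Z$. Otherwise, let $Z^s$ name a cube containing $X^s$, with $V=1$. This is a refinement for $K^s$, because $B_2\subset K^s$.

The sets $O_z$ are open, so $Z^s=Z$ eventually, almost surely. Therefore $H(Z^s)\to H(Z)$ and $\mathbb EV(Z^s)\to\mathbb EV(Z)$. Mutual information is lower semicontinuous under weak convergence, so

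$$\limsup_sH(Z^s\mid\ell_i^s)\le H(Z\mid\ell_i).$$

Thus $Z^s$ satisfies (11) for large $s$, with a bounded number of labels and bounded $V$. This is a contradiction. ∎

### 7.4 Step IV: Iterating

Let $0<s<1$, and suppose that $E=\{u_{\mathcal P}\le s\}$ has positive volume. We prove that, for every $\epsilon>0$,

$$|E|\le C(d,p,\epsilon)\,m^{\beta(p)}s^{p-\epsilon}. \tag{14}$$

**Choosing facets.** For each facet, fix an affine function that vanishes on it and is positive in the interior of $\mathcal P$. Let $X$ be uniform on $E$. Choose $d$ of these functions, $\ell_1,\dots,\ell_d$, to maximize $|\det(\nabla\ell_i/\ell_i(X))_{i\le d}|$.

By Cramer's rule, every other vector $\nabla\ell/\ell(X)$ is a combination of the chosen ones with coefficients in $[-1,1]$. Hence

$$\Pi:=\{h:\ |\nabla\ell_i\cdot h|\le\ell_i(X)\text{ for }i\le d\}\subset d\,M_{\mathcal P}(X),\qquad|\Pi|\le d^ds. \tag{15}$$

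**The process.** Let $\epsilon<1$ and $\lambda'=\lambda+\epsilon$. Take $\eta$ and $Q$ from Lemma 6, for a constant $A=A(d,p,\epsilon)$ fixed below. Begin with $K_0=\mathcal P$, and reveal

$$J_0=\{i:\ \ell_i(X)\le\eta\max_{K_0}\ell_i\}.$$

At step $t$, apply Lemma 6 to $K_{t-1}$, $J_{t-1}$ and the conditional law given everything revealed so far. Denote this law by $P_t$, and the resulting label and value of $V$ by $Z_t$ and $V_t$. Put $K_t=K_{t-1}\cap\overline{O}_{Z_t}$. Reveal $Z_t$, together with

$$J_t=\{i\in J_{t-1}:\ \ell_i(X)\le\eta\max_{K_t}\ell_i\},$$

$$\kappa_{i,t}=\big\lceil-\log P_t(Z_t\mid\ell_i)\big\rceil\qquad(i\in J_{t-1}).$$

Stop as soon as $J_t=\emptyset$ or $\sum_{t'\le t}V_{t'}\ge\log(1/s)$. There are at most $1+\log(1/s)$ steps, and $\sum_tV_t\le Q+\log(1/s)$.

Let $\omega$ be the complete revealed history, which takes finitely many values. Let $K_\omega\ni X$ be the final body. If the process stops with $J_t=\emptyset$, then $K_\omega\subset X+\eta^{-1}\Pi$. By (15), either stopping rule therefore gives $|K_\omega|\le(d/\eta)^ds$. Each history has probability at most $|K_\omega|/|E|$, so

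$$\log|E|\le H(\omega)+\log s+d\log(d/\eta). \tag{16}$$

**Two descriptions of the history.** Put $o_t=\epsilon\sum_i\kappa_{i,t}+C_\epsilon$. Here $C_\epsilon$ is chosen so that $e^{-o_t}$ has sum at most one over all values of the integers $\kappa_{i,t}$ and the set $J_t$. Define

$$L_{0,t}=-\log P_t(Z_t)+o_t,\qquad L_{i,t}=\kappa_{i,t}+o_t\quad(i\in J_{t-1}).$$

Given the past, $e^{-L_{0,t}}$ sums to at most one over the possible outcomes of step $t$. Given the past and a value of $\ell_i$, the same holds for $e^{-L_{i,t}}$, because $e^{-\kappa_{i,t}}\le P_t(Z_t\mid\ell_i)$.

The sets $J_t$ decrease, so some index $i(\omega)$ belongs to $J_{t-1}$ at every step taken. There are at most $dm$ choices for this index together with its facet, and at most $2^d$ choices for $J_0$. Consequently,

$$\sum_\omega e^{-\sum_tL_{0,t}}\le2^d,\qquad\sum_\omega e^{-\sum_tL_{i(\omega),t}}\le2^ddm .$$

By Jensen's inequality,

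$$H(\omega)\le\mathbb E\sum_tL_{0,t}+C,\qquad H(\omega)\le\mathbb E\sum_tL_{i(\omega),t}+\log m+C .$$

Add these two bounds with weights $1-\mu+\lambda'$ and $\mu$. We get

$$(1+\lambda')H(\omega)\le\mu\log m+\lambda'\,\mathbb E\sum_tV_t+\mathbb E\sum_tU_{i(\omega),t}+C, \tag{17}$$

where

$$U_{i,t}:=(1-\mu+\lambda')L_{0,t}+\mu L_{i,t}-\lambda'V_t .$$

**Bounding the last sum.** Let $\mathbb E_t$ and $H_t$ denote expectation and entropy under $P_t$. Inequality (11) implies $H_t(Z_t)\le\mathbb E_tV_t$, so

$$\mathbb E_to_t\le\epsilon d(1+\mathbb E_tV_t)+C_\epsilon.$$

Take $A=1+(1+\lambda')(d+C_\epsilon)$. Then (11) gives

$$\mathbb E_tU_{i,t}\le(1+\lambda')\,\epsilon d\,\mathbb E_tV_t\qquad\text{for all }i\in J_{t-1}. \tag{18}$$

The variable $U_{i,t}$ is determined by the history up to step $t$; this is why the integers $\kappa_{i,t}$ were revealed. Its conditional second moment is bounded in terms of $d$, $p$ and $\epsilon$, because there are at most $Q$ labels and $V_t\le Q$.

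For fixed $i$, the sum of $U_{i,t}-\mathbb E_tU_{i,t}$ over the steps with $i\in J_{t-1}$ is therefore a martingale. Its $L_2$ norm is at most $C(d,p,\epsilon)\sqrt{1+\log(1/s)}$. We bound the martingale with the random index $i(\omega)$ by the sum of the absolute values of all $d$ martingales.

Inserting this bound and (18) into (17), and using $1+\lambda=1/p$, we obtain

$$H(\omega)\le\beta(p)\log m+\big(1-p+C(d,p)\,\epsilon\big)\log(1/s)+C(d,p,\epsilon).$$

Together with (16), this proves (14) after rescaling $\epsilon$.

### 7.5 Step V: Concluding the theorem

By (2), for every $q<1$,

$$|\{u_{\mathcal P}\le s\}|\le C(d,q)\,(m^{\lfloor d/2\rfloor}s)^q . \tag{19}$$

It suffices to bound this volume by $Cm^{\beta(p)+\varepsilon}s^{p'}$ for some $p'>p$, since we can then sum over dyadic $s\le1$.

If $p\le p_*$, fix $q\in(p,1)$. Take the geometric mean of (14) and (19) with weights $1-\theta$ and $\theta$. Choosing first $\theta$ and then $\epsilon$ small gives the required bound.

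The remaining case is $d\in\{4,5\}$ and $p_*<p<1$. Here $p_1<p_*$, so $\beta$ is affine on $[p_*,1]$, and $\beta(1)=2=\lfloor d/2\rfloor$. Use (14) at $p_*$, and give (19) a weight slightly larger than $(p-p_*)/(1-p_*)$. Taking $q$ close to one and $\epsilon$ small gives the required bound again. ∎

## A Proof of Lemma 1

Suppose that $\Gamma>\max\{t,e^{3T}\}$, and consider the convex set $S=\{\widehat f_n\ge1/\Gamma\}$. Shrink $S$ toward a mode of $\widehat f_n$ by the factor $1/(2\log\Gamma)$. By log-concavity, $\widehat f_n\ge\Gamma/e$ on the resulting set. Hence, for $t$ large,

$$|S|\le e(2\log\Gamma)^d/\Gamma\le t^{-1/2}.$$

By the definition of the MLE,

$$-\tfrac13\log\Gamma\le-T\le\int\log\widehat f_n\,d\mathbb P_n\le(2\mathbb P_n(S)-1)\log\Gamma .$$

Thus $S$ contains at least $n/3$ observations.

Among these observations, choose $d+1$ that span a simplex of maximal volume. The others have barycentric coordinates in $[-1,1]$. They therefore lie in a set of volume $O_d(t^{-1/2})$ that is determined by the chosen vertices.

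Since $f_0\le C$, a union bound over the observations and the vertices bounds the probability by

$$2^nn^{d+1}(Ct^{-1/2})^{n/3-d-1}.$$

This is at most $t^{-n/10}$ when $n,t\ge C(d)$. ∎
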